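\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{eg}{Example}
\DeclareMathOperator{\length}{length}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Kabatiansky--Levenshtein Bounds for Kendall Tau Permutation Codes, and the Low-Rate Asymptotics of the Semidefinite Programming Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lim and Hagiwara formulated a semidefinite programming (SDP) bound for permutation codes of length $n$ and Kendall tau distance $d$, and asked for a representation-theoretic analysis of it. We construct dual solutions from coherent configurations that have only polynomially many orbitals. At every fixed relative distance $0<\delta<1/2$, the resulting exponent is strictly smaller than the Kabatiansky--Levenshtein exponent for spherical codes of angle $\pi\delta$. If $d/n\to\infty$ and $d/n^2\to0$, a code has at most $(0.1798\,n^2/d)^n$ words for large $n$. Here the Hamming bound cannot give a constant below $0.2706$, and the Gilbert--Varshamov bound achieves $0.1353$. Finally, let $d=(1-\eps)n(n-1)/4$, where $\eps\to0$ and $\eps\sqrt n\to\infty$. We prove by matching upper and lower estimates that the logarithm of the SDP bound is $(9/8+o(1))\,n\eps^2\log(1/\eps)$.
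\end{abstract}

\section{Introduction}

A permutation code for rank modulation is a set of rankings of $n$ symbols, any two of which disagree on at least $d$ pairs of symbols~\cite{JSB}. The number of such pairs is the Kendall tau distance. Barg and Mazumdar~\cite{BM} found the logarithm of the optimal code size on the scale $n\log n$. This leaves a factor exponential in $n$ undetermined. When $d$ is of order $n^2$, optimal codes themselves have at most exponential size, so that factor is the whole problem.

For binary and spherical codes, Delsarte's method improves exponentially on sphere packing~\cite{MRRW,KL}. The Kendall tau metric has too little symmetry to give an association scheme. Lim and Hagiwara~\cite{LH} used coherent configurations (CC) instead, and obtained a semidefinite program (SDP) with matrices of order $n!$. They solved it for $n\le5$ and asked how strong it is for larger $n$. They proposed looking for manageable families of dual solutions, and for an analogue of the Fourier analysis of Navon and Samorodnitsky~\cite{NS09}. Later upper bounds use anticodes~\cite{BE}, Plotkin-type counting~\cite{WZYG}, integer programming~\cite{Abd} and graph eigenvalues~\cite{Abiad}. To our knowledge, the Hamming (sphere packing) bound still has the best published exponent in the ranges of $d$ treated here.

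The obvious embeddings lose too much. Recording the order of every pair gives a binary code of length $\binom n2$, and hence bounds exponential in $n^2$. Rank vectors form a spherical code in dimension $n-1$, but reversing both halves of a ranking gives Kendall correlation near $0$ and rank correlation near $1/2$.

We build dual solutions on multipermutations, obtaining one asymptotic bound from each positive semidefinite block matrix (Theorem~\ref{thm:general}). Gaussian choices show that, at fixed relative distance $0<\delta<1/2$, the Kabatiansky--Levenshtein bound for the angle $\pi\delta$ holds with room to spare (Theorem~\ref{thm:KL}). When $d/n\to\infty$ and $d/n^2\to0$, they determine the optimal code size to within a factor $1.33^n$ (Theorem~\ref{thm:mid}). When $d$ falls short of half the diameter by an amount that is $\omega(n^{3/2})$ and $o(n^2)$, we find the leading term of the logarithm of the SDP bound (Theorem~\ref{thm:low}). In that range no dual solution has a better leading term than ours, and the SDP cannot prove that the Gilbert--Varshamov bound is tight.

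Several ideas come from other settings. The eigenvector construction goes back to~\cite{MRRW,KL}, in the form given in~\cite{BN,NS09}. Attaching a subspace to each point is the idea behind the 2026 improvements for binary and spherical codes~\cite{OAI}; see also~\cite{Barg}. Alrabiah and Guruswami~\cite{AG} express bounds of this kind through Holevo information and the pretty good measurement, and Theorem~\ref{thm:general} is a counterpart of their criterion for the Kendall tau SDP. Low-rate lower estimates for the binary linear program appear in~\cite{NS05}. Salmon~\cite{Salmon} determines the exponent of Delsarte's program for binary codes and spheres, where the orbit of a pair is determined by its distance. We do not determine the Kendall tau exponent at a fixed $\delta$.

\section{Background}

\subsection{Optimal Code Sizes and Classical Bounds}

Let $\Sym_n$ be the symmetric group, with identity $e$, and put $N=\binom n2$. Logarithms are natural. The \textbf{Kendall tau metric} is $\dist(g,h)=\length(g^{-1}h)$, where length is measured in adjacent transpositions. The corresponding correlation is
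\[
\tau(g,h)=1-\frac{2\dist(g,h)}N=\frac1N\sum_{i<j}\sgn\big(g^{-1}(i)-g^{-1}(j)\big)\sgn\big(h^{-1}(i)-h^{-1}(j)\big).
\]

\begin{defn}[Optimal code size]
$\mu(n,d)$ is the largest size of a subset of $\Sym_n$ whose distinct elements are at distance at least $d$. The \textbf{relative distance} is $d/N$.
\end{defn}

Let $V(r)$ count the permutations of length at most $r$. The Gilbert--Varshamov bound (GV) and the Hamming bound (HB) read
\[
n!/V(d-1)\le\mu(n,d)\le n!/V(\lfloor(d-1)/2\rfloor).
\]
The length of a uniform permutation is a sum of independent variables, uniform on $\{0,\dots,j-1\}$ for $j=1,\dots,n$. After centering, the $j$th has moment generating function at most $e^{j^2t^2/24}$. Hence, for integers $r\geq0$ and uniformly in $0\le\eps\le1$,
\begin{equation}\label{eq:balls}
V(r)\le\binom{n+r}{n},\qquad V\big((1-\eps)N/2\big)\le n!\,e^{-(9/8-o(1))n\eps^2}.
\end{equation}

\subsection{The Multipermutation CC}

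Fix $n_1+\dots+n_q=n$. Let $T$ be the set of words in $\{1,\dots,q\}^n$ in which each letter $i$ occurs $n_i$ times. The group $\Sym_n$ acts transitively on $T$. Its orbits on $T\times T$ form the \textbf{multipermutation CC}. An orbit is specified by the number of occurrences of each pair of letters, so there are at most $(n+1)^{q^2}$ of them. The kernel
\[
K(x,y)=\frac1N\sum_{i<j}\sgn(x_i-x_j)\sgn(y_i-y_j)
\]
is invariant and positive semidefinite.

Cut $\{1,\dots,n\}$ into consecutive intervals of sizes $n_1,\dots,n_q$, and let $x(g)_j$ be the index of the interval containing $g^{-1}(j)$. The map $g\mapsto x(g)$ is equivariant. Only tied pairs contribute differently to $\tau$ and $K$, so
\begin{equation}\label{eq:ties}
\big|\tau(g,h)-K(x(g),x(h))\big|\le\frac2N\sum_i\binom{n_i}2 .
\end{equation}

\section{Dual Solutions of the SDP}

A real function $f$ on $\Sym_n$ is \textbf{positive definite} if the matrix $(f(g^{-1}h))_{g,h}$ is symmetric and positive semidefinite. Then $|f|\le f(e)$, and the mean $\E f$ is nonnegative. Sums, products and extensions by zero from subgroups preserve this property.

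\begin{defn}[SDP bound]\label{def:sdp}
$\vartheta(n,d)$ is the infimum of $f(e)/\E f$ over positive definite $f$ such that $\E f>0$, and $f(g)\le0$ whenever $\length(g)\ge d$.
\end{defn}

This is the dual value $b_1^*$ of~\cite{LH}. Indeed, the matrix $f(g^{-1}h)/\E f$ stays positive semidefinite when the all-ones matrix is subtracted. Averaging $f$ with its conjugate by the longest element supplies the remaining symmetry required there. Conversely, a dual feasible matrix of~\cite{LH} gives such an $f$ with $\E f\ge1$. Summing $f(g^{-1}h)$ over pairs of codewords shows that
\[
\mu(n,d)\le\vartheta(n,d).
\]
We use dual solutions of a form that survives direct products.

\begin{defn}[Certificate]
A \textbf{certificate of radius $r$} on $\Sym_n$ is a pair $(\rho,\psi)$ of positive definite functions with $\rho\ge0$, $\rho\ne0$, and $\psi(g)\le(r-\length(g))\rho(g)$ for all $g$. Its \textbf{cost} is $\rho(e)/\E\rho$.
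\end{defn}

\begin{pro}\label{pro:cert}
Let $L_1+\dots+L_k=n$, and let each $\Sym_{L_i}$ have a certificate of radius $r_i$ and cost $C_i$. If $\sum_ir_i\le d-1$, then $\vartheta(n,d)\le d\,k^n\prod_iC_i$.
\end{pro}

All proofs are in the appendix. In the Hamming space, one finds certificates by compressing multiplication by the correlation to a set of low frequencies and taking a top eigenvector. For a noncommutative CC, a general compression loses the semidefinite inequality that is needed. It is retained if we compress to \emph{whole isotypic components}. In the regular representation this is expensive, because multiplicities equal dimensions. In the multipermutation CC the multiplicities are polynomial in $n$. The following objects supply test vectors for the eigenvalue.

Write $\|\cdot\|$ for the Hilbert--Schmidt norm, and $S(\sigma)=-\Tr(\sigma\log\sigma)$.

\begin{defn}[Seed]
A \textbf{seed} is a real symmetric positive semidefinite matrix $\Phi=(\Phi_{ij})_{i,j\le q}$, with square blocks of a common order, such that $\|\Phi\|=1$. Put
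\[
w_{ij}=\|\Phi_{ij}\|^2,\qquad p_i=\sum_jw_{ij},\qquad\sigma_i=(\Phi^2)_{ii}/p_i,
\]
discarding indices with $p_i=0$. Define
\[
\chi(\Phi)=S(\Phi^2)-\sum_ip_iS(\sigma_i),\qquad
\delta(\Phi)=\frac12-\frac12\sum_{i,j,k,l}w_{ij}w_{kl}\sgn(i-k)\sgn(j-l).
\]
\end{defn}

\begin{thm}[Bound from a seed]\label{thm:general}
Fix a seed $\Phi$ and $\eta>0$. For all large $n$, the group $\Sym_n$ has a certificate of radius $(\delta(\Phi)+\eta)N$ and cost at most $e^{n(\chi(\Phi)+\eta)}$. Consequently, if $d/N\to\delta>\delta(\Phi)$, then $\limsup\frac1n\log\vartheta(n,d)\le\chi(\Phi)$.
\end{thm}

\begin{eg}
The seed $\Phi=(1)$ has $\chi=0$ and $\delta=1/2$, which recovers the Plotkin point. The $q\times q$ seed $I/\sqrt q$, with blocks of order one, has $\chi=\log q$ and $\delta=1/(2q)$.
\end{eg}

\section{Gaussian Seeds: Explicit Bounds}

For $a>b\ge0$, put
\[
H(a)=(1+a)\log(1+a)-a\log a,\qquad c(a,b)=\frac{2(a-b)(1+a+b)}{(1+2a)\sqrt{a(1+a)}},
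\]
with $H(0)=c(0,0)=0$. The Kabatiansky--Levenshtein exponent~\cite{KL} for spherical codes of angle $0<\alpha<\pi/2$ is
\[
R_{\rm KL}(\alpha)=\min_{a\ge0:\ c(a,0)\le\cos\alpha}\Big\{H(a)+\frac12\log\frac{1-c(a,0)}{1-\cos\alpha}\Big\}.
\]
The quantities $c(a,b)$ and $H(a)-H(b)$ correspond to the simplest of the improved spherical bounds in~\cite{OAI}. We derive what we need about them directly.

The \textbf{discordance} of a random pair $(X,Y)$ with a density is $\Pr\{(X-\tilde X)(Y-\tilde Y)<0\}$, where $(\tilde X,\tilde Y)$ is an independent copy. By Sheppard's formula, a normal pair with correlation $\cos\alpha$ has discordance $\alpha/\pi$. This is the source of the angle $\pi\delta$.

\begin{lem}\label{lem:gauss}
Let $a>b\ge0$, and let $(G,G')$ be a normal pair with standard marginals and correlation $c(a,b)$. Let $\Omega$ be an independent real variable of finite variance, and let $\delta_0$ be the discordance of $(\Omega+G,\Omega+G')$. For every $\eta>0$ there is a seed with
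\[
\delta(\Phi)\le\delta_0+\eta,\qquad\chi(\Phi)\le H(a)-H(b)+I(\Omega;\Omega+G)+\eta,
\]
where $I(\cdot\,;\cdot)$ is mutual information.
\end{lem}

A normal $\Omega$ gives the next theorem, and a uniform $\Omega$ gives the one after it.

\begin{thm}[Fixed relative distance]\label{thm:KL}
Let $d/N\to\delta\in(0,1/2)$. For all $a>b\ge0$ with $c(a,b)\le\cos\pi\delta$,
\begin{equation}\label{eq:KL}
\limsup_{n\to\infty}\frac1n\log\vartheta(n,d)\le H(a)-H(b)+\frac12\log\frac{1-c(a,b)}{1-\cos\pi\delta}.
\end{equation}
In particular, the left side is strictly smaller than $R_{\rm KL}(\pi\delta)$.
\end{thm}

\begin{thm}[Intermediate distances]\label{thm:mid}
Let $d/n\to\infty$ and $d/n^2\to0$. For all large $n$,
\[
\Big((e^{-2}-o(1))\frac{n^2}d\Big)^n\le\mu(n,d)\le\vartheta(n,d)\le\Big(0.1798\,\frac{n^2}d\Big)^n .
\]
\end{thm}

The lower bound here is GV. By (\ref{eq:balls}), the HB in this range is at least $((2e^{-2}-o(1))n^2/d)^n$. Thus the ratio between the constants in the upper and lower bounds drops from $2$ to less than $1.33$.

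\section{Low Rates: The Value of the SDP}

Near half the diameter, a simpler certificate does better than the Gaussian one. It uses the classical fact that Spearman's rank correlation is the linear part of $\tau$.

\begin{pro}\label{pro:spearman}
Let $k=k(n)$ be integers with $k\to\infty$ and $k=O(n)$. Then $\Sym_n$ has a certificate of cost at most $e^{nH(k/n)}$ and radius $(1-s)N/2$, where $s\ge(2/3-o(1))\,c(k/n,0)$.
\end{pro}

At low rates this cannot be improved to leading order, even by using all of $\Sym_n$ and all dual solutions.

\begin{thm}[Low rates]\label{thm:low}
Let $d=(1-\eps)N/2$, where $\eps=\eps(n)\to0$ and $\eps\sqrt n\to\infty$. Then
\[
\log\vartheta(n,d)=\Big(\frac98+o(1)\Big)\,n\eps^2\log\frac1\eps .
\]
\end{thm}

By (\ref{eq:balls}), GV gives $\log\mu(n,d)\ge(9/8-o(1))n\eps^2$. So $\log\mu(n,d)$ is determined to within a factor $(1+o(1))\log(1/\eps)$, and the SDP cannot remove this factor.

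Table~\ref{tab} compares exponents at fixed $\delta$. Our bounds lie below the HB for every $0<\delta<1/2$, as the following check shows. By (\ref{eq:balls}), the HB exponent is at least $\max\{\log(4/(e^2\delta)),\frac98(1-\delta)^2\}$. With $(a,b)=(0.1,0.005)$, the right side of (\ref{eq:KL}) is below $\log(0.44/\delta)$ for $\delta\le0.32$. By monotonicity in $\delta$, our exponent is then below $0.32$ for $0.32\le\delta\le0.4$. For $\delta\ge0.4$ it is below $0.12$, by Proposition~\ref{pro:spearman}.

\begin{table}[h]
\centering
\caption{Exponents, in nats per symbol, at relative distance $\delta$}\label{tab}
\begin{tabular}{lccccc}
\toprule
$\delta$&0.1&0.2&0.3&0.4&0.45\\
\midrule
GV (lower bound)&1.082&0.485&0.193&0.046&0.011\\
This paper&\textbf{1.438}&\textbf{0.757}&\textbf{0.372}&\textbf{0.115}&\textbf{0.036}\\
HB&1.731&1.082&0.723&0.485&0.394\\
\bottomrule
\end{tabular}

\smallskip
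\parbox{0.75\textwidth}{\footnotesize The first three bold entries use (\ref{eq:KL}) with $(a,b)=(0.1,0.005)$, and the others use Proposition~\ref{pro:spearman}. The GV and HB rows are $J(\delta)$ and $J(\delta/2)$, where $J(\delta)=\sup_{t>0}\{-t\delta/2-\int_0^1\log\frac{1-e^{-tx}}{tx}\,dx\}$ is the large deviation rate of the length.}
\end{table}

\section{Conclusion \& Future Directions}

We gave a representation-theoretic family of dual solutions to the SDP of Lim and Hagiwara, derived bounds of Kabatiansky--Levenshtein type from it, and found the leading term of the logarithm of the SDP at low rates.

Three questions remain open. The first is the exact exponent of the SDP at fixed $\delta$; we do not know whether it equals the infimum over seeds. The second is the best choice of seed, since Gaussian seeds were chosen for their closed forms. The third concerns $d=O(n)$, where the blocks in Proposition~\ref{pro:cert} have bounded size and Theorem~\ref{thm:general} no longer applies.

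\appendix

\subsection{Certificates}

\begin{proof}[Proof of Proposition~\ref{pro:cert}]
Embed $\Sym_{L_1}\times\dots\times\Sym_{L_k}$ in $\Sym_n$ using consecutive intervals. Length is additive on this subgroup, and its index is at most $k^n$. On the subgroup put
\[
\rho=\prod_i\rho_i,\qquad f=\rho+\sum_i\psi_i\prod_{j\ne i}\rho_j,
\]
and extend both by zero. Then $f$ is positive definite, $f\le(d-\length)\rho$, and $\E f\ge\E\rho\ge k^{-n}\prod_i\E\rho_i$. So $f$ is feasible in Definition~\ref{def:sdp}, with at most the stated value.
\end{proof}

\subsection{An eigenvector lemma}

\begin{lem}\label{lem:perron}
Let a finite group act orthogonally on a finite-dimensional real space $\Hs=\bigoplus_{x\in T}\Hs_x$, permuting the orthogonal summands transitively. Suppose every nonzero subspace of $\Hs_x$ invariant under the stabilizer of $x$ has dimension at least $D_0$. Let $U$ be a sum of isotypic components of $\Hs$, and let $K$ be an invariant positive semidefinite kernel on $T$. Let $Y\ne0$ be a symmetric invariant operator with range in $U$, and put
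\[
\Lambda(Y)=\|Y\|^{-2}\sum_{x,y}K(x,y)\|Y_{xy}\|^2 .
\]
Then there is a nonzero invariant kernel $\rho\ge0$ on $T$ such that $\rho$ and the entrywise product $(K-\Lambda(Y))\rho$ are positive semidefinite, and $\rho(x,x)/\E\rho\le\dim U/D_0$.
\end{lem}

\begin{proof}
The projection $P$ onto $U$ commutes with every invariant operator. Write $K\circ X$ for the operator with blocks $K(x,y)X_{xy}$. On symmetric invariant operators with range in $U$, the map $\mathcal L(X)=P(K\circ X)P$ is self-adjoint. By the Schur product theorem it preserves positive semidefiniteness. Its largest eigenvalue $\Lambda$ is at least $\Lambda(Y)$.

Split a top eigenvector into positive and negative parts, $X=X_+-X_-$. Replacing $X$ by $X_++X_-$ keeps its norm, and changes $\langle X,\mathcal LX\rangle$ by $4\langle X_+,\mathcal LX_-\rangle\ge0$. So we may take $X\succeq0$. Since $K\circ X$ is positive semidefinite and commutes with $P$,
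\[
K\circ X\succeq P(K\circ X)P=\Lambda X\succeq\Lambda(Y)X .
\]

For $A,B\succeq0$, the kernel $\Tr(A_{xy}B_{yx})$ is positive semidefinite: its quadratic form at $v$ is $\Tr(DADB)$, where $D=\bigoplus_xv_xI$. Put $\rho(x,y)=\|X_{xy}\|^2$. Taking $B=X$, with $A=X$ or $A=K\circ X-\Lambda(Y)X$, gives both semidefiniteness claims.

Finally, $X_{xx}$ commutes with the stabilizer of $x$, so each of its eigenvalues has multiplicity at least $D_0$. Therefore
\[
\rho(x,x)\le\frac{(\Tr X_{xx})^2}{D_0}=\frac{(\Tr X)^2}{|T|^2D_0}\le\frac{\dim U\,\|X\|^2}{|T|^2D_0}=\frac{\dim U}{D_0}\,\E\rho .\qedhere
\]
\end{proof}

\subsection{The bound from a seed}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $J_k$ be the all-ones matrix of order $k$. Replacing $\Phi$ by $\Phi\otimes(J_k/k)$ splits each index into $k$ consecutive indices, and changes neither $\chi$ nor $\delta$. We may therefore assume $\sum_ip_i^2<\eta/2$. Put $\gamma=\eta/3$, $S_1=S(\Phi^2)$ and $S_0=\sum_ip_iS(\sigma_i)$, and let the blocks have order $r$.

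\emph{A test operator.} Set $n_{ij}=\lfloor nw_{ij}\rfloor$, and then increase $n_{11}$ so that the total is $n$. Note that $w_{11}>0$, because $\Phi\succeq0$ and $p_1>0$. Let $T$ have composition $n_i=\sum_jn_{ij}=np_i+O(1)$. The operator $\Phi^{\otimes n}$ acts on
\[
(\Real^q\otimes\Real^r)^{\otimes n}=\bigoplus_{x\in\{1,\dots,q\}^n}(\Real^r)^{\otimes n},
\]
and commutes with permutations of the factors. Let $\Pi_T$ project onto the summands with $x\in T$, and put $Y^0=\Pi_T\Phi^{\otimes n}\Pi_T$. Then $\|Y^0_{xy}\|^2=\prod_jw_{x_jy_j}$ for $x,y\in T$.

Under the product law $w^{\otimes n}$, the pairs with letter counts $(n_{ij})$ have probability $e^{-o(n)}$. They lie in $T\times T$, since $(n_{ij})$ is symmetric. Hence $\|Y^0\|=e^{-o(n)}$. Under the same law, any fixed deviation of $K(x,y)$ from its mean $1-2\delta(\Phi)$ has exponentially small probability, by the bounded differences inequality. Thus $\Lambda(Y^0)\to1-2\delta(\Phi)$.

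\emph{Counting components.} The number of irreducible summands of a representation is at most the dimension of its commutant. For a permutation representation, that dimension is the number of orbits on pairs of basis vectors. So the displayed space under $\Sym_n$, and each of its summands under the corresponding stabilizer, have at most $Q=(n+1)^{(qr)^2}$ irreducible summands. In any subrepresentation of these, the irreducible subspaces of dimension at most $D$ therefore span a space of dimension at most $QD$.

\emph{First truncation.} Put $D_1=e^{n(S_1+\gamma)}$. Let $\Psi$ be $\Phi^{\otimes n}$ with all eigenvalues below $D_1^{-1/2}$ replaced by zero. It is invariant and has rank at most $D_1$. The squared eigenvalues of $\Phi^{\otimes n}$ form a product distribution of entropy $nS_1$. By Hoeffding's inequality, $\|\Phi^{\otimes n}-\Psi\|$ is exponentially small.

\emph{Second truncation.} Put $D_0=e^{n(S_0-\gamma)}$. For $x\in T$, let $\Hs_x$ be the span of those stabilizer-irreducible subspaces of the summand at $x$ that have dimension at least $D_0$. Let $\Pi_x$ be its projection, and $\Pi=\bigoplus_{x\in T}\Pi_x$. Within that summand, $I-\Pi_x$ has rank at most $QD_0$.

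The matrix $\sigma_x=\bigotimes_j\sigma_{x_j}$ has entropy $nS_0+O(1)$. By Hoeffding's inequality, its eigenvalues above $e^{-n(S_0-\gamma/2)}$ have exponentially small sum. The others contribute at most $Qe^{-n\gamma/2}$ to $\Tr((I-\Pi_x)\sigma_x)$. Hence
\[
\|(\Pi_T-\Pi)\Phi^{\otimes n}\|^2=\sum_{x\in T}\Big(\prod_jp_{x_j}\Big)\Tr\big((I-\Pi_x)\sigma_x\big)
\]
is exponentially small as well.

\emph{The certificate.} Put $Y=\Pi\Psi\Pi$. Then $\|Y-Y^0\|/\|Y^0\|\to0$. As $|K|\le1$, it follows that $\Lambda(Y)\to1-2\delta(\Phi)$. The range of $Y$ is invariant and has dimension at most $D_1$. It therefore lies in the span $U$ of the irreducible subspaces of $\bigoplus_x\Hs_x$ of dimension at most $D_1$. This $U$ is a sum of isotypic components, and $\dim U\le QD_1$.

Apply Lemma~\ref{lem:perron}, and evaluate the kernels $\rho$ and $\frac N2(K-\Lambda(Y))\rho$ at $(x(e),x(g))$. By (\ref{eq:ties}), the two resulting functions of $g$ form a certificate of radius
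\[
\frac N2\big(1-\Lambda(Y)\big)+\sum_i\binom{n_i}2\le(\delta(\Phi)+\eta)N
\]
for large $n$. Its cost is at most $QD_1/D_0\le e^{n(\chi(\Phi)+\eta)}$. The last assertion follows from Proposition~\ref{pro:cert} with $k=1$.
\end{proof}

\subsection{Gaussian seeds}

We use two standard facts. The first is Mehler's formula~\cite{Szego}. For $B\ge A>0$, the kernel
\begin{equation}\label{eq:mehler}
\exp\big(-A(\xi+\xi')^2-B(\xi-\xi')^2\big)
\end{equation}
on $L^2(\Real)$ is diagonal in a basis of rescaled Hermite functions. Its eigenvalues are a positive multiple of $1,z,z^2,\dots$, where $(1+z)/(1-z)=\sqrt{B/A}$. So if $B/A=(1+2a)^2$, then $z=a/(1+a)$, and the operator normalized to trace one has entropy $H(a)$.

The second fact is that differential entropy $\mathsf h$ is upper semicontinuous under $L^2$ convergence of random variables. Indeed, $\frac12\log2\pi+\frac12\E X^2-\mathsf h(X)$ is the relative entropy with respect to the standard normal law, which is lower semicontinuous.

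\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
By continuity we may assume $b>0$. Since $I(\Omega;\Omega+G)=\mathsf h(\Omega+G)-\mathsf h(G)$, the second fact lets us assume that $\Omega$ takes finitely many values. We first build a seed with a continuous index $x\in\Real$.

Let $R$ be the kernel (\ref{eq:mehler}) with $A=1/8$ and $B=(1+2a)^2/8$, normalized to trace one. Its diagonal is the standard normal density. Its operator square root $\varphi$ is again a multiple of a kernel (\ref{eq:mehler}), with $\sqrt z$ in place of $z$. Hence $\varphi(\xi,\xi')^2$ is the density of a normal pair with standard marginals and correlation $2\sqrt z/(1+z)=c(a,0)$.

Define $v>0$ by $v/(1+v)=b(1+b)/(a(1+a))$, and let $\gamma$ be the square root of the centered normal density of variance $v$. For $x,y\in\Real$, let $\Psi_{xy}$ be the operator on $L^2(\Real)$ with kernel
\[
\gamma(x-\xi)\,\varphi(\xi,\xi')\,\gamma(y-\xi').
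\]
The operator $\Psi$ on $L^2(\Real^2)$ with these blocks has three properties.
\begin{itemize}
\item It is the image of $\varphi$ under the isometry $u(\xi)\mapsto\gamma(x-\xi)u(\xi)$. So $\Psi\succeq0$, $\|\Psi\|=1$ and $S(\Psi^2)=H(a)$.
\item The function $\|\Psi_{xy}\|^2$ is a normal density with variances $1+v$ and correlation $c(a,0)/(1+v)=c(a,b)$.
\item The block $(\Psi^2)_{xx}$ has kernel $\gamma(x-\xi)R(\xi,\xi')\gamma(x-\xi')$. Up to a translation and a factor, this is (\ref{eq:mehler}) with
\[
\frac BA=\frac{(1+2a)^2+1/v}{1+1/v}=(1+2b)^2 .
\]
Its normalized entropy is thus $H(b)$.
\end{itemize}
Rescale $x$ and $y$ to unit variance, and put $\Phi_{xy}=\bigoplus_\omega\sqrt{\Pr\{\Omega=\omega\}}\,\Psi_{x-\omega,y-\omega}$. Then $\|\Phi_{xy}\|^2$ is the density of $(\Omega+G,\Omega+G')$. Write $(\Phi^2)_{xx}=p(x)\sigma_x$ with $\Tr\sigma_x=1$. The entropy $S(\Phi^2)$ is $H(a)$ plus the entropy of $\Omega$. The entropy $S(\sigma_x)$ is $H(b)$ plus the entropy of $\Omega$ given $\Omega+G=x$. Therefore
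\[
S(\Phi^2)-\int p(x)S(\sigma_x)\,dx=H(a)-H(b)+I(\Omega;\Omega+G).
\]

It remains to discretize. Compress $\Phi$ to functions of $x$ that are constant on each of finitely many equal intervals, vanish elsewhere, and take values in a fixed finite-dimensional subspace. After normalization this is a seed $\Phi'$, indexed by the intervals in increasing order. Choose such compressions converging to $\Phi$ in Hilbert--Schmidt norm.

The step densities $\|\Phi'_{xy}\|^2$ converge in $L^1$ and have discordance $\delta(\Phi')$, so $\delta(\Phi')\to\delta_0$. The eigenvalues of $\Phi'$ converge to those of $\Phi$. By the min--max principle they are dominated by a fixed geometric sequence, so $S(\Phi'^2)\to S(\Phi^2)$. By Cauchy--Schwarz, the blocks $(\Phi'^2)_{xx}$ converge to $(\Phi^2)_{xx}$ in trace norm, in $L^1(dx)$. Along a subsequence they converge almost everywhere. Lower semicontinuity of $S$ and Fatou's lemma then give $\liminf\sum_ip'_iS(\sigma'_i)\ge\int p(x)S(\sigma_x)\,dx$. This proves the bound on $\chi$.
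\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:KL}]
Take $0<\alpha<\pi\delta$, and let $\Omega$ be normal with variance $u$, where $1+u=(1-c(a,b))/(1-\cos\alpha)$. Then $(\Omega+G,\Omega+G')$ has correlation $\cos\alpha$, and hence discordance $\alpha/\pi<\delta$. Also $I(\Omega;\Omega+G)=\frac12\log(1+u)$. Apply Lemma~\ref{lem:gauss} and Theorem~\ref{thm:general}, and let $\alpha\to\pi\delta$. This gives (\ref{eq:KL}).

As $a\to0$, we have $H(a)+\frac12\log(1-c(a,0))=-\sqrt a+O(a\log(1/a))$. So the minimum defining $R_{\rm KL}(\pi\delta)$ is attained at some $a>0$. Keep this $a$ and increase $b$ from zero. The constraint remains valid, and the right side of (\ref{eq:KL}) changes by $-b\log(1/b)+O(b)$. This is negative for small $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mid}]
The lower bound follows from GV and (\ref{eq:balls}). For the upper bound, take $a=0.1$ and $b=0.005$, so that
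\[
c=c(a,b)=0.527519\ldots,\qquad H(a)-H(b)=0.303595\ldots.
\]
Let $\Omega$ be uniform on $[0,A]$. Discordance occurs when $\tilde\Omega-\Omega$ lies between $G-\tilde G$ and $G'-\tilde G'$. The density of $\tilde\Omega-\Omega$ is at most $1/A$, and the difference of the two endpoints is centered normal with variance $4(1-c)$. So $\delta_0\le\sqrt{8(1-c)/\pi}\,/A$. Upper semicontinuity of $\mathsf h$, applied to $(\Omega+G)/A$, gives
\[
I(\Omega;\Omega+G)\le\log A-\tfrac12\log(2\pi e)+o(1)\qquad(A\to\infty).
\]
Now
\[
e^{H(a)-H(b)}\,\frac{2\sqrt{1-c}}{\pi\sqrt e}=0.35956\ldots<0.3596 .
\]
Fix a large $A$. Lemma~\ref{lem:gauss} and Theorem~\ref{thm:general} then yield constants $\delta>0$ and $R$, with $\delta e^R<0.3596$, such that $\Sym_L$ has a certificate of radius $\delta\binom L2$ and cost at most $e^{LR}$ for all large $L$.

Put $k=\lceil\delta n^2/(2(d-1))\rceil$, so that $k\sim\delta n^2/(2d)$ and $n/k\to\infty$. Split $n$ into $k$ parts $L_i$ differing by at most one. Then $\delta\sum_i\binom{L_i}2\le\delta n^2/(2k)\le d-1$. Proposition~\ref{pro:cert} gives $\vartheta(n,d)\le d(ke^R)^n$, which is at most $(0.1798\,n^2/d)^n$ for large $n$.
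\end{proof}

\subsection{Low rates: the upper bound}

\begin{proof}[Proof of Proposition~\ref{pro:spearman}]
Let $u_g$ be the centered rank vector $(2g^{-1}(i)-n-1)_i$, scaled to unit length. These vectors lie in a space of dimension $n-1$. Put $t(g,h)=\langle u_g,u_h\rangle$.

Project the array $(\sgn(g^{-1}(i)-g^{-1}(j)))_{i<j}$ orthogonally onto the arrays of the form $(v_i-v_j)_{i<j}$. The result has $v_i=(2g^{-1}(i)-n-1)/n$. The projections belonging to $g$ and $h$ have inner product $\frac{n^2-1}3\,t(g,h)$. So the kernel $\tau-\kappa t$ is positive semidefinite, where $\kappa=2(n+1)/(3n)$.

Let $P_j$ be the orthonormal Gegenbauer polynomials for the unit sphere of $\Real^{n-1}$. They are positive definite on that sphere, and $P_j(1)^2$ is the dimension of the harmonics of degree $j$. They satisfy~\cite{KL,Szego}
\[
tP_j=\alpha_{j+1}P_{j+1}+\alpha_jP_{j-1},\qquad\alpha_j^2=\frac{j(j+n-4)}{(2j+n-3)(2j+n-5)}.
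\]
Truncate this recurrence to degrees $0,\dots,k$. Let $\lambda$ be the top eigenvalue, with nonnegative unit eigenvector $(y_j)$. Testing with the indicator of the last $\lfloor\sqrt k\rfloor$ degrees gives $\lambda\ge(1-o(1))c(k/n,0)$.

Put $\varphi=\sum_jy_jP_j$ and $\rho=\varphi(t)^2$. Since $(t-\lambda)\varphi=\alpha_{k+1}y_kP_{k+1}$, the kernel
\[
(\tau-\kappa\lambda)\rho=(\tau-\kappa t)\rho+\kappa\,\alpha_{k+1}y_kP_{k+1}(t)\,\varphi(t)
\]
is positive semidefinite. Thus $\rho$ and $\frac N2(\tau-\kappa\lambda)\rho$ give a certificate with $s=\kappa\lambda$.

The Gegenbauer expansion of $\varphi^2$ has nonnegative coefficients and constant term one, so $\E\rho\ge1$. The cost is therefore at most
\[
\varphi(1)^2\le\sum_{j\le k}P_j(1)^2\le\binom{n+k}k\le e^{nH(k/n)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}, upper bound]
Fix $\eta>0$ and take $k=\lceil\frac9{16}(1+\eta)^2\eps^2n\rceil$. Then $s\ge(1+\eta-o(1))\eps$, so the radius is at most $d-1$ for large $n$. By Proposition~\ref{pro:cert},
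\[
\log\vartheta(n,d)\le\log d+\tfrac98(1+\eta)^2(1+o(1))\,n\eps^2\log(1/\eps).
\]
The term $\log d$ is of smaller order, as one sees separately for $\eps\le n^{-1/4}$ and $\eps>n^{-1/4}$. Let $\eta\to0$.
\end{proof}

\subsection{Low rates: the lower bound}

We couple $\tau$ to an exactly normal variable $Z$. The coupling is made block by block, so that positive definiteness forces the Hermite coefficients in $Z$ of any dual solution to decay. Gauss quadrature then recovers the mean of the dual solution from the region where it is nonpositive, up to small errors.

Put $E=n\eps^2\log(1/\eps)$. Call a quantity \emph{negligible} if it is eventually at most $e^{-CE}$ for every constant $C$. Since $n\eps^2\to\infty$, factors $\eps^{-O(1)}$ and $e^{O(n\eps^2)}$ are $e^{o(E)}$.

Fix $0<\beta<1/4$, and put $L=\lceil\eps^{-\beta}\rceil$ and $m=\lfloor n/L\rfloor$. Choose $m$ disjoint sets of $L$ symbols. Let $g,h$ be independent and uniform in $\Sym_n$, and let $g_j,h_j$ be the orders that they induce on the $j$th set. These $2m$ orders are independent and uniform. The Kendall correlation of $g_j$ and $h_j$ has variance
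\[
\sigma^2=\frac{2(2L+5)}{9L(L-1)};
\]
write this correlation as $\sigma W_j$. Couple $W_j$ to a standard normal $G_j$ by the quantile coupling, using fresh independent randomness for each $j$. Then $Z=m^{-1/2}\sum_jG_j$ is standard normal. Put $z_0=\frac32(1-\beta)\eps\sqrt n$.

\begin{lem}\label{lem:couple}
The probability that $\tau(g,h)>\eps$ and $Z\le z_0$ is negligible.
\end{lem}

\begin{proof}
Generate $g$ and $h$ by ranking the two coordinates of $n$ independent uniform points $(x_i,y_i)$ in $[0,1]^2$. Put $\zeta_i=(2x_i-1)(2y_i-1)$, which has variance $1/9$. The Hoeffding decomposition is
\[
\tau=\frac2n\sum_i\zeta_i+U_n,
\]
where $U_n$ is a degenerate $U$-statistic of order two, with kernel bounded by $3$. Such a statistic satisfies $\Pr\{|U_n|>x\}\le Ce^{-nx/C}$ for an absolute constant $C$~\cite[Prop.~2.3]{AGine}.

Let $V_j=\frac2{L\sigma}\sum_i\zeta_i$, summed over the $j$th set, and put $\Delta_j=V_j-G_j$. Then
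\[
\tau=\frac{\sigma Z}{\sqrt m}+\frac\sigma m\sum_j\Delta_j+U_n+O(L/n).
\]
Here $\sigma/\sqrt m=(2/3+o(1))/\sqrt n$ and $L/n=o(\eps)$. So for large $n$, the event in question forces $U_n>\beta\eps/3$ or $\frac\sigma m\sum_j\Delta_j>\beta\eps/3$. The first alternative has negligible probability.

The $\Delta_j$ are independent, identically distributed, centered, and sub-Gaussian uniformly in $L$. Orthogonality of the Hoeffding decomposition gives $\E(W_j-V_j)^2=1-\E V_j^2=7/(2L+5)$. By the $L^1$ Berry--Esseen theorem for bounded independent summands~\cite{Esseen}, the law of $V_j$ is within $O(L^{-1/2})$ of the standard normal law in $L^1$ Wasserstein distance. The same therefore holds for $W_j$. The quantile coupling attains this distance, so $\E|\Delta_j|=O(L^{-1/2})$. For $0\le\lambda\le1$, Cauchy--Schwarz now gives
\[
\E e^{\lambda\Delta_j}\le1+\lambda^2\big(\E|\Delta_j|\big)^{1/2}\big(\E|\Delta_j|^3e^{2|\Delta_j|}\big)^{1/2}\le1+C'\lambda^2L^{-1/4},
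\]
with $C'$ absolute. Put $x=\beta\eps/(3\sigma)$ and $\lambda=xL^{1/4}/(2C')$, and note that $\lambda\to0$. By Chernoff's bound, the second alternative has probability at most $\exp(-mx^2L^{1/4}/(4C'))$. The exponent has order $\beta^2n\eps^2L^{1/4}$, so this probability is negligible too.
\end{proof}

Let $f$ be feasible in Definition~\ref{def:sdp}, with $\E f=1$, and put $M=f(e)$. Let $\mathrm{He}_k$ be the Hermite polynomials, normalized to be orthonormal for the standard normal law. Put $f_k=\E[f(g^{-1}h)\,\mathrm{He}_k(Z)]$, so that $f_0=1$.

\begin{lem}\label{lem:decay}
For all $k\ge1$, $|f_k|\le M\min\{1,(4k/m)^{k/2}\}$.
\end{lem}

\begin{proof}
The bound $M$ follows from $|f|\le M$. For complex $\theta$ with $|\theta|\le1/2$, consider
\[
A_\theta(g_j,h_j)=\E\big[e^{\theta G_j-\theta^2/2}\mid g_j,h_j\big]
\]
as an integral operator on $\Sym_L$ with the uniform probability measure. The variable $W_j$, and hence $G_j$, is independent of $g_j$ alone and of $h_j$ alone. So $A_\theta$ and its transpose fix the constants. On the orthogonal complement of the constants, its squared Hilbert--Schmidt norm is at most
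\[
\E|e^{\theta G_j-\theta^2/2}-1|^2=e^{|\theta|^2}-1<1 .
\]
Thus $A_\theta^{\otimes m}$ has operator norm one.

Let $\bar f$ be the conditional expectation of $f(g^{-1}h)$ given all the $g_j$ and $h_j$. It is a positive semidefinite kernel on $\Sym_L^m$ bounded by $M$, so its integral operator has trace norm at most $M$. Pairing it with $A_\theta^{\otimes m}$ shows that
\[
\E\big[f(g^{-1}h)\,e^{\theta\sqrt mZ-m\theta^2/2}\big]=\sum_kf_k\frac{(\theta\sqrt m)^k}{\sqrt{k!}}
\]
has modulus at most $M$ for $|\theta|\le1/2$. Cauchy's estimate and $k!\le k^k$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}, lower bound]
Put $\ell=\lfloor\frac9{16}(1-2\beta)^2\eps^2n\rfloor$. Let the random variable $\Xi$ take the $\ell$ Gauss--Hermite nodes, with the quadrature weights as probabilities. Then $|\Xi|\le2\sqrt\ell$, and $\E\,\mathrm{He}_k(\Xi)=0$ for $1\le k<2\ell$~\cite{Szego}.

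Put $t=\sqrt{1-\eps}$, and let $G$ be an independent standard normal variable. Let $\nu\ge0$ be the density of $t\Xi+\sqrt\eps\,G$ with respect to the standard normal law. Its Hermite coefficients are $\nu_k=t^k\E\,\mathrm{He}_k(\Xi)$. Mehler's formula gives
\[
\sum_kt^k\mathrm{He}_k(z)^2=\eps^{-1/2}e^{tz^2/(1+t)} .
\]
By Jensen's inequality, $\sum_kt^{-k}\nu_k^2\le B^2$, where $B=\eps^{-1/4}e^\ell=e^{o(E)}$. In particular $\E\nu(Z)^2\le B^2$ and $|\nu_k|\le Be^{-\eps k/4}$.

We estimate $\Gamma=\E[f(g^{-1}h)\nu(Z)]$ in two ways. First, by Parseval's identity,
\[
\Gamma=1+\sum_{k\ge2\ell}f_k\nu_k .
\]
The function $(4k/m)^{k/2}$ decreases for $k\le m/12$, and $2\ell\le m/12$ for large $n$. Splitting the sum at $m/12$ and using Lemma~\ref{lem:decay}, we get
\begin{equation}\label{eq:first}
\Gamma\ge1-O(MB/\eps)\big((8\ell/m)^\ell+e^{-\eps m/48}\big).
\end{equation}
The term $e^{-\eps m/48}$ is negligible, since $\eps m$ has order $n\eps^{1+\beta}$.

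Second, $f(g^{-1}h)\le0$ when $\tau(g,h)\le\eps$, and $f\le M$ everywhere. By Cauchy--Schwarz,
\begin{equation}\label{eq:second}
\Gamma\le M\Pr\{t\Xi+\sqrt\eps\,G>z_0\}+MB\,\Pr\{\tau>\eps,\ Z\le z_0\}^{1/2}.
\end{equation}
Since $z_0-2\sqrt\ell\ge\frac32\beta\eps\sqrt n$, the first probability is at most $e^{-9\beta^2\eps n/8}$, which is negligible. The second is negligible by Lemma~\ref{lem:couple}.

Finally $8\ell/m=\Theta(\eps^{2-\beta})$, so
\[
(8\ell/m)^\ell=\exp\big(-\tfrac9{16}(1-2\beta)^2(2-\beta)E+o(E)\big).
\]
Comparing (\ref{eq:first}) with (\ref{eq:second}) yields
\[
\log M\ge\tfrac9{16}(1-2\beta)^2(2-\beta)E-o(E),
\]
uniformly in $f$. Since $\beta$ can be taken arbitrarily small, $\log\vartheta(n,d)\ge(9/8-o(1))E$.
\end{proof}

\end{document}
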